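\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bd}{\bar d}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\title{Optimal Transport for Multi-source Target Shift\\ with Unknown Domain Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redko et al.\ (2019) showed that the class proportions of an unlabeled target domain minimize a sum of Wasserstein distances to reweighted source domains, provided that each class has the same distribution in every domain. We remove this requirement. Each source may be distorted by its own unknown smooth monotone map. The maps need not be small, and only have to average to the identity. The original criterion is then biased, but by a linear term that can be computed from the data. Subtracting it leaves a convex problem that identifies the proportions exactly. For smooth positive densities in $\R^d$ and samples of size $n$, the resulting estimator has error $O(n^{-1/2}+n^{-2/d})$, which is minimax optimal for $d\le4$. Without deformations, the same bound holds for the original estimator, whose known guarantee was $n^{-1/d}$. With $K$ randomly deformed sources and large enough samples, the error is of order $K^{-1/2}$, which is minimax optimal in every dimension. The main tool is a linearization of the dual variables of transport between two discrete measures.
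\end{abstract}

\section{INTRODUCTION}

Labeled data often come from several sites, the \emph{source domains}, while predictions are needed at a new site without labels, the \emph{target domain}. Two things tend to vary between sites: the frequencies of the classes, and the way the features are measured. When only the frequencies vary, one speaks of \emph{target shift}. The target proportions can then be estimated at rate $n^{-1/2}$ by kernel mean matching (Iyer et al., 2014), by inverting a confusion matrix (Lipton et al., 2018), or by maximum likelihood (Garg et al., 2020). These guarantees need the class distributions to stay fixed. The robust bound of Dussap et al.\ (2023), for example, has a term that in general does not vanish when they move.

Several works let the class distributions change as well. Zhang et al.\ (2013) allow location-scale changes, and Zhang et al.\ (2015) take the target classes to be linear mixtures of the source classes. Tachet des Combes et al.\ (2020) and Shui et al.\ (2021) look for a representation in which the classes agree. Rakotomamonjy et al.\ (2022) and Kirchmeyer et al.\ (2022) match classes under geometric assumptions on clusters. Montesuma and Ngol\`e Mboula (2021) aggregate the sources through their Wasserstein barycenter. We know of no result giving a parametric rate for the proportions under unknown nonparametric deformations of overlapping classes.

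Our starting point is Proposition 3 of Redko et al.\ (2019), on which their JCPOT algorithm rests. It says that under target shift the true proportions minimize the Wasserstein distance between a reweighted source and the target. For finite samples they refer to the convergence of empirical measures, which gives the rate $n^{-1/d}$ for $d\ge3$. Bigot et al.\ (2022) bound the excess squared Wasserstein distance of this estimator by $n^{-2/d}$ for $d>4$. For the proportions, this again gives $n^{-1/d}$.

In this paper, we weaken the hypothesis of that proposition and strengthen its conclusion. We let every source carry an unknown deformation, and show that a linear correction of the criterion restores exact identification. We then prove that, for smooth densities, the error in the proportions is of the order of the \emph{square} of the Wasserstein sampling error, plus a parametric term. This rests on linearizing optimal transport (OT) by a Poisson equation, an idea of Caracciolo et al.\ (2014) made rigorous by Ambrosio et al.\ (2019) and Goldman et al.\ (2021). Gonz\'alez-Sanz et al.\ (2026) and Kono (2026) obtain limit theorems for empirical potentials. To our knowledge, these results on potentials keep one marginal absolutely continuous. Here both marginals are discrete. The corresponding deterministic estimate is then false, and we replace it by a probabilistic one.

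Section 2 recalls what we need from OT. Section 3 introduces the model and the identification result. Section 4 presents the estimator and its guarantees, and Section 5 studies their optimality and the role of the number of sources. All proofs are in the Supplementary material.

\section{OPTIMAL TRANSPORT}

\subsection{Basics and Notations}
Let $\Omega\subset\R^d$ be compact and convex, with nonempty interior and smooth boundary. Fix a number of classes $C\ge2$ and a constant $a\in(0,1)$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\Omega$, $C$ and $a$. We write $\Delta_C$ for the probability simplex, $W_2$ for the quadratic Wasserstein distance, $W=\frac12W_2^2$, and $\bd=\max(d,3)$.

Let $P,P'$ have densities $p,p'$ on $\Omega$ with values in $[a,1/a]$, and let $\hat P$ be the empirical measure of $N$ independent draws from $P$. We use the standard bounds
\begin{equation}\label{eq:rates}
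W_2(P,P')\lesssim\|p-p'\|_{L^2},\qquad \E\,W_2^4(\hat P,P)\lesssim N^{-4/\bd}.
\end{equation}

\subsection{Entropic Regularization}
For weighted point lists $\mu=\sum_im_i\delta_{x_i}$ and $\nu=\sum_jm'_j\delta_{y_j}$, and for $\epsilon\ge0$, let
\[
W_\epsilon(\mu,\nu)=\min_\gamma\ \sum_{i,j}\gamma_{ij}\tfrac12|x_i-y_j|^2+\epsilon\sum_{i,j}\gamma_{ij}\log\gamma_{ij},
\]
where $\gamma\ge0$ has row sums $m_i$ and column sums $m'_j$ (Cuturi, 2013). Up to normalization, this is the quantity used in JCPOT. The last sum lies between $0$ and minus the logarithm of the number of entries of $\gamma$.

\subsection{Transport from a Deformed Measure}
Let $T=\nabla f$ with $aI\preceq\nabla^2f\preceq a^{-1}I$ on $\Omega$. Define
\[
\ell(x,y)=f(y)-f(x)-T(x)\cdot(y-x),\qquad \Phi(y)=\tfrac12|y|^2-f(y),\qquad \Psi(x)=\tfrac12|T(x)-x|^2-\Phi(x).
\]
Expanding the square gives $\frac12|T(x)-y|^2=\ell(x,y)+\Psi(x)+\Phi(y)$. Let $L$ and $L_\epsilon$ be defined like $W$ and $W_\epsilon$, with cost $\ell$. The map $T$ is injective, so for measures $\mu,\nu$ on $\Omega$,
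\begin{equation}\label{eq:breg}
W(T_\#\mu,\nu)=L(\mu,\nu)+\int\Psi\,d\mu+\int\Phi\,d\nu,\qquad aW\le L\le a^{-1}W.
\end{equation}
The identity also holds with $W_\epsilon$ and $L_\epsilon$. This rewriting is familiar from stability estimates for transport maps (Manole et al., 2024).

\section{TARGET SHIFT WITH DOMAIN DEFORMATIONS}

Let $P_1,\dots,P_C$ be the class distributions of the target, supported in $\Omega$. Put $P^\pi=\sum_c\pi_cP_c$ and $P_T=P^{\pi^T}$, where $\pi^T\in\Delta_C$ is unknown. In source $k\in\{1,\dots,K\}$, class $c$ has distribution
\[
P_{k,c}=(T_k)_\#P_c,\qquad T_k=\nabla f_k,\qquad aI\preceq\nabla^2f_k\preceq a^{-1}I,
\]
with $f_k$ unknown. We write $P_k^\pi=\sum_c\pi_cP_{k,c}$, and add an index $k$ to the objects of Section 2.3. Pure target shift is the case $f_k=\frac12|\cdot|^2$ for all $k$.

Given source weights $\lambda\in\Delta_K$, we measure how far the deformations are from averaging out by
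\[
\beta=\sup_{x\in\Omega}\Big|\sum_k\lambda_kf_k(x)-\tfrac12|x|^2\Big|.
\]
The $f_k$ are defined up to constants, so we may take $\beta=0$ whenever $\sum_k\lambda_kT_k=\id$. Centered deformations of this kind are a standard model in Wasserstein statistics (Boissard et al., 2015; Zemel and Panaretos, 2019). Section 5 shows that some centering is necessary.

Define the dispersion of class $c$ across the sources, and the corrected criterion, by
\[
V_c=\min_{\mu}\sum_k\lambda_kW(P_{k,c},\mu),\qquad J(\pi)=\sum_k\lambda_kW(P_k^\pi,P_T)-\sum_c\pi_cV_c ,
\]
where $\mu$ ranges over probability measures on $\Omega$. Neither formula involves the unknown maps.

\begin{proposition}\label{p:id}
Assume $\beta=0$. Then $V_c=\frac12\sum_k\lambda_k\int|T_k-\id|^2\,dP_c$, the function $J$ is convex, and
\[
a\,W(P^\pi,P_T)\le J(\pi)\le a^{-1}W(P^\pi,P_T)\qquad\text{for all }\pi\in\Delta_C .
\]
In particular, if $P_1,\dots,P_C$ are affinely independent, then $\pi^T$ is the unique minimizer of $J$.
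\end{proposition}

Under pure target shift $V=0$, and we recover Proposition 3 of Redko et al.\ (2019). Their hypothesis, that no class is a mixture of the others, has to be replaced by affine independence, as in Bigot et al.\ (2022). Indeed, the uniform laws on $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4\}$ satisfy it, yet $P_1+P_2=P_3+P_4$.

Proposition \ref{p:id} builds on the optimality criterion for barycenters of Agueh and Carlier (2011), and its lower bound is a variance inequality in the sense of Chewi et al.\ (2020). The observation added here is that the minimal barycenter cost of the reweighted sources is \emph{linear} in $\pi$, so removing it preserves convexity.

The correction is needed. If the class densities take values in $[a,1/a]$, then $0\le J(\pi)\lesssim|\pi-\pi^T|^2$ by \eqref{eq:rates}. Hence an interior $\pi^T$ minimizes the uncorrected criterion $J(\pi)+\pi\cdot V$ if and only if all $V_c$ are equal. For two equally weighted sources with $T_{1,2}(x)=(1\pm\theta)x$, we get $V_c=\frac{\theta^2}{2}\int|x|^2dP_c$. The uncorrected criterion then fails as soon as two classes have different second moments.

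\section{CORRECTED JOINT CLASS PROPORTION AND OPTIMAL TRANSPORT}

\subsection{Data and Estimator}
We observe $n$ draws from $P_T$ and $n_{k,c}\ge1$ draws from each $P_{k,c}$, all independent. Their empirical measures are $\hat P_T$ and $\hat P_{k,c}$, and $\hat P_k^\pi=\sum_c\pi_c\hat P_{k,c}$. Put $n_k=\min_cn_{k,c}$, and let $M$ be the largest number of points in any one domain. For $\epsilon\ge0$, define
\begin{equation}\label{eq:est}
\hat V_c=\min_{\mu}\sum_k\lambda_kW_\epsilon(\hat P_{k,c},\mu),\qquad
\hat\pi\in\mathop{\rm arg\,min}_{\pi\in\Delta_C}\ \sum_k\lambda_kW_\epsilon(\hat P_k^\pi,\hat P_T)-\sum_c\pi_c\hat V_c .
\end{equation}
Here $\mu$ ranges over probability weights on the target sample, and $\hat\pi$ is any measurable minimizer. Each $\hat V_c$ is a barycenter problem with fixed support (Benamou et al., 2015). The second problem is the JCPOT problem after $\hat V_c$ has been subtracted from the rows of class $c$ in every cost matrix. For $\epsilon=0$, both are linear programs.

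\subsection{Guarantees}
We make the following assumptions.
\begin{itemize}
\item[(A1)] Each $P_c$ has a density $p_c\ge a$ on $\Omega$, with $\|p_c\|_{C^2}\le1/a$.
\item[(A2)] $\|\sum_cv_cp_c\|_{L^2}\ge a|v|$ for all $v$ in $E=\{v\in\R^C:\sum_cv_c=0\}$.
\item[(A3)] Each $f_k$ is $C^4$ with $aI\preceq\nabla^2f_k\preceq a^{-1}I$, and its third and fourth derivatives are bounded by $1/a$.
\end{itemize}
Assumption (A2) is a quantitative form of affine independence. Our main result is the following.

\begin{proposition}\label{p:main}
Under {\rm(A1)--(A3)}, for every $\pi^T\in\Delta_C$, all $K$, $\lambda$ and sample sizes, and every $\epsilon\ge0$,
\[
\E|\hat\pi-\pi^T|\ \lesssim\ \frac1{\sqrt n}+\Big(\sum_k\frac{\lambda_k^2}{n_k}\Big)^{1/2}+n^{-2/\bd}+\sum_k\lambda_kn_k^{-2/\bd}+\beta+\epsilon\log M .
\]
Under pure target shift, the same bound holds for the original JCPOT estimator, that is, with $\hat V=0$.
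\end{proposition}

For $\beta=\epsilon=0$ and samples of size $n$, the error is $O(n^{-1/2})$ when $d\le4$, with no logarithm, and $O(n^{-2/d})$ when $d\ge5$, although the deformations are nonparametric and of constant size. Under pure target shift, this doubles the exponent in the bounds of Redko et al.\ (2019) and Bigot et al.\ (2022). The price is (A1), which those bounds do not need. The dependence on $\epsilon\log M$ is linear, whereas comparing objective values would give its square root.

In low dimension we can also find the limit law. Let $q$ be the density of $P_T$ and $A_k=\nabla^2f_k$. Let $u_{k,c}$ be the mean-zero solution of
\begin{equation}\label{eq:pde}
-\dv\big(qA_k^{-1}\nabla u_{k,c}\big)=p_c-q\ \text{ in }\Omega,\qquad A_k^{-1}\nabla u_{k,c}\ \text{ tangent to }\partial\Omega .
\end{equation}
Put $u_k=(u_{k,c})_{c\le C}$ and $\Gamma_{cc'}=\sum_k\lambda_k\int\nabla u_{k,c}\cdot A_k^{-1}\nabla u_{k,c'}\,dP_T$. Let $\Gamma^-$ be the pseudo-inverse of $\Pi_E\Gamma\Pi_E$, where $\Pi_E$ is the orthogonal projection onto $E$.

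\begin{proposition}\label{p:clt}
Fix a model satisfying {\rm(A1)--(A3)} with $d\le3$, $\beta=0$ and all $\pi_c^T>0$. Let $n\to\infty$ with $n_{k,c}/n\to r_{k,c}\in(0,\infty)$ and $\epsilon\sqrt n\log n\to0$. Then $\sqrt n(\hat\pi-\pi^T)$ converges in law to $\mathcal N(0,\Gamma^-\Sigma\Gamma^-)$, where
\[
\Sigma=\mathrm{Cov}_{P_T}\Big(\sum_k\lambda_ku_k\Big)+\sum_{k,c}\frac{(\lambda_k\pi^T_c)^2}{r_{k,c}}\,\mathrm{Cov}_{P_c}(u_k).
\]
\end{proposition}

\subsection{Idea of the Proof}
The gradient of the criterion consists of class averages of dual variables. We need these averages up to the square of the Wasserstein sampling error. For two discrete measures, no deterministic estimate gives this. If both measures are the same grid of mesh $h$, then every $h/2$-Lipschitz function on the grid is an optimal dual variable, so the averages are undetermined at order $h$.

We therefore use the randomness of the target sample. We change its law slightly in two ways: by resampling a small fraction $t$ of its points, and by moving all points a distance of order $t$ along a flow. Duality bounds the cost of the first sample from below, in terms of the dual variables. Reusing the optimal coupling bounds the cost of the second from above, in terms of the solution of \eqref{eq:pde}. The two samples have the same law, and Lemma \ref{l:tensor} shows that their costs are much closer than those of independent samples would be. Comparing the two bounds determines the dual averages.

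\section{NUMBER OF SOURCES AND OPTIMALITY}

Exact centering is not needed when the sources are drawn at random. Fix an integer $s>d/2$ and $\sigma\in[0,1]$, and take $\lambda_k=1/K$ and $n_{k,c}=n_S$. Let $\mathcal M_\sigma$ be the class of models that satisfy (A1) and (A2), and in which $f_1,\dots,f_K$ are i.i.d., satisfy (A3) almost surely, and obey
\[
\E f_k=\tfrac12|\cdot|^2,\qquad \E\big\|f_k-\tfrac12|\cdot|^2\big\|_{H^s(\Omega)}^2\le\sigma^2 .
\]
The samples are drawn as before, given the $f_k$. In this section, constants may also depend on $s$.

\begin{proposition}\label{p:mm}
Let $r_*=n^{-1/2}+(Kn_S)^{-1/2}+\sigma K^{-1/2}$. For $\epsilon=0$, the estimator \eqref{eq:est} satisfies
\[
\sup_{\mathcal M_\sigma}\E|\hat\pi-\pi^T|\lesssim r_*+\min(n,n_S)^{-2/\bd}.
\]
Conversely, if $C=2$ and $a$ is small enough, then every estimator $\check\pi$ satisfies $\sup_{\mathcal M_\sigma}\E|\check\pi-\pi^T|\gtrsim r_*$.
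\end{proposition}

The two bounds match for $d\le4$ when $K$ is bounded or $n_S\gtrsim n$. They match in every dimension when $\min(n,n_S)\ge(K/\sigma^2)^{\bd/4}$. The proof also shows that the term $\beta$ in Proposition \ref{p:main} cannot be removed, by any estimator.

\section{CONCLUSIONS}
We extended the Wasserstein identification of class proportions to sources with unknown centered deformations, using a linear correction of the criterion. We proved finite-sample bounds that are minimax optimal in low dimension, and in any dimension when the number of sources is the limiting factor. Two limitations remain. We do not know whether another estimator avoids the term $n^{-2/d}$ for $d\ge5$ in the presence of deformations; without them, the estimators cited in the introduction do avoid it. Our rates also require smooth positive densities on a convex domain.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
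Agueh, M., Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}

Ambrosio, L., Stra, F., Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}.

Benamou, J.-D., Carlier, G., Cuturi, M., Nenna, L., Peyr\'e, G. (2015). Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}

Bigot, J., Freulon, P., Hejblum, B., Leclaire, A. (2022). On the potential benefits of entropic regularization for smoothing Wasserstein estimators. arXiv:2210.06934.

Boissard, E., Le Gouic, T., Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}.

Caracciolo, S., Lucibello, C., Parisi, G., Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. \emph{Phys. Rev. E}.

Chewi, S., Maunu, T., Rigollet, P., Stromme, A. (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}.

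Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. \emph{NIPS}.

Dussap, B., Blanchard, G., Ch\'erief-Abdellatif, B.-E. (2023). Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376.

Garg, S., Wu, Y., Balakrishnan, S., Lipton, Z. (2020). A unified view of label shift estimation. \emph{NeurIPS}.

Gilbarg, D., Trudinger, N. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Goldman, M., Huesmann, M., Otto, F. (2021). Quantitative linearization results for the Monge--Amp\`ere equation. \emph{Comm. Pure Appl. Math.}

Gonz\'alez-Sanz, A., Mordant, G., Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

Iyer, A., Nath, S., Sarawagi, S. (2014). Maximum mean discrepancy for class ratio estimation. \emph{ICML}.

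Kirchmeyer, M., Rakotomamonjy, A., de B\'ezenac, E., Gallinari, P. (2022). Mapping conditional distributions for domain adaptation under generalized target shift. \emph{ICLR}.

Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

Lipton, Z., Wang, Y.-X., Smola, A. (2018). Detecting and correcting for label shift with black box predictors. \emph{ICML}.

Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}

Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}

Montesuma, E., Ngol\`e Mboula, F. (2021). Wasserstein barycenter for multi-source domain adaptation. \emph{CVPR}.

Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}

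Rakotomamonjy, A., Flamary, R., Gasso, G., El Alaya, M., Berar, M., Courty, N. (2022). Optimal transport for conditional domain matching and label shift. \emph{Machine Learning}.

Redko, I., Courty, N., Flamary, R., Tuia, D. (2019). Optimal transport for multi-source domain adaptation under target shift. \emph{AISTATS}. arXiv:1803.04899.

Shui, C., Li, Z., Li, J., Gagn\'e, C., Ling, C., Wang, B. (2021). Aggregating from multiple target-shifted sources. \emph{ICML}.

Tachet des Combes, R., Zhao, H., Wang, Y.-X., Gordon, G. (2020). Domain adaptation with conditional distribution matching and generalized label shift. \emph{NeurIPS}.

Zemel, Y., Panaretos, V. (2019). Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli}.

Zhang, K., Gong, M., Sch\"olkopf, B. (2015). Multi-source domain adaptation: a causal view. \emph{AAAI}.

Zhang, K., Sch\"olkopf, B., Muandet, K., Wang, Z. (2013). Domain adaptation under target and conditional shift. \emph{ICML}.
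\par}

\appendix
\section*{SUPPLEMENTARY MATERIAL}

We use repeatedly that, by convexity, $|B(z,r)\cap\Omega|\gtrsim r^d$ for $z\in\Omega$ and $r\lesssim1$.

\section{PROOFS OF \eqref{eq:rates} AND PROPOSITION \ref{p:id}}

\begin{proof}[Proof of \eqref{eq:rates}]
For a signed measure $\omega$ of total mass zero, let $\|\omega\|_{-1}=\sup\{\int g\,d\omega:\|\nabla g\|_{L^2(\Omega)}\le1\}$. This is a Hilbert norm. Theorem 1 of Peyre (2018) gives $W_2(P,P')\le2a^{-1/2}\|P-P'\|_{-1}$ whenever $P$ has density at least $a$. The first bound follows from the Poincar\'e inequality.

For the second, let $h=N^{-1/\bd}$. The Voronoi cells of a maximal $h$-separated subset of $\Omega$ have diameter at most $2h$ and volume $\gtrsim h^d$. Let $\Pi$ spread the mass of each cell uniformly over that cell. Then $W_2(\hat P,P)\lesssim h+\|\Pi\hat P-\Pi P\|_{-1}$. The embedding $H^1(\Omega)\subset L^{2\bd/(\bd-2)}(\Omega)$ gives $\|\Pi\delta_x-\Pi P\|_{-1}\lesssim h^{1-\bd/2}$ for all $x$. The mean of $N$ independent centered vectors of norm at most $b$ in a Hilbert space has fourth moment at most $3b^4/N^2$. Hence $\E\|\Pi\hat P-\Pi P\|_{-1}^4\lesssim h^{4-2\bd}N^{-2}=h^4$.
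\end{proof}

\begin{proof}[Proof of Proposition \ref{p:id}]
Since $\sum_k\lambda_k\Phi_k=0$, identity \eqref{eq:breg} gives, for all $\pi$ and $\mu$,
\[
\sum_k\lambda_kW(P_k^\pi,\mu)=\sum_k\lambda_kL_k(P^\pi,\mu)+\tfrac12\sum_k\lambda_k\int|T_k-\id|^2\,dP^\pi .
\]
The first sum on the right is nonnegative and vanishes at $\mu=P^\pi$. Taking $\pi$ to be a vertex gives the formula for $V_c$. Taking $\mu=P_T$ then gives $J(\pi)=\sum_k\lambda_kL_k(P^\pi,P_T)$. Transport costs are convex in their marginals, and the two bounds follow from \eqref{eq:breg}.
\end{proof}

\section{DUAL VARIABLES}

In Sections B and C, we fix $f$ satisfying (A3), with $T=\nabla f$ and $A=\nabla^2f$, and we write $\nu=P_T$. We fix a measure $\mu=\sum_im_i\delta_{x_i}$ on $\Omega$ with at most $M$ points and masses $m_i\ge M^{-2}$. We assume $n\le M$ and $\eta:=3\epsilon\log M\le1$. For $\by\in\Omega^n$, put
\[
\nu_\by=\frac1n\sum_j\delta_{y_j},\qquad Z(\bm',\by)=L_\epsilon\Big(\sum_im'_i\delta_{x_i},\nu_\by\Big),\qquad Z(\by)=Z(\bm,\by),
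\]
\[
\rho(\by)^2=W_2^2(\mu,\nu)+W_2^2(\nu_\by,\nu)+\eta .
\]
The entropy term lies in $[-\eta,0]$ and $\ell(x,y)\asymp|x-y|^2$. Hence every optimal coupling $\gamma$ for $Z(\by)$ satisfies
\begin{equation}\label{eq:disp}
\int|x-y|^2\,d\gamma\lesssim\rho(\by)^2 .
\end{equation}

\begin{lemma}\label{l:dual}
For each $\by$, there are an optimal coupling $\gamma$, numbers $\alpha_i$, and continuous functions $\chi,\psi,\phi$ on $\Omega$ with the following properties.
\begin{itemize}
\item[(i)] $Z(\bm',\by')\ge\sum_im_i'\alpha_i+\frac1n\sum_j\chi(y'_j)$ for all probability vectors $\bm'$ and all $\by'\in\Omega^n$, with equality at $(\bm,\by)$.
\item[(ii)] $\psi(x)=\min_{y\in\Omega}\{\ell(x,y)-\phi(y)\}$ and $\phi(y)=\min_{x\in\Omega}\{\ell(x,y)-\psi(x)\}$.
\item[(iii)] $|\chi-\phi|\le\eta$ and $|\alpha_i-\psi(x_i)|\le\eta$. The gap $D(x,y)=\ell(x,y)-\psi(x)-\phi(y)\ge0$ satisfies $\int D\,d\gamma\le\eta$.
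\end{itemize}
\end{lemma}

\begin{proof}
Given numbers $\alpha_i$, set $\phi(y)=\min_i\{\ell(x_i,y)-\alpha_i\}$ and define $\psi$ by the first formula in (ii). Then $\psi(x_i)\ge\alpha_i$, and the second formula follows. For $\epsilon=0$, take optimal dual variables $\alpha_i$ and $\chi=\phi$. The claims are then linear programming duality.

For $\epsilon>0$, the optimal coupling has the form
\[
\gamma_{ij}=e^{(\alpha_i+\chi(y_j)-\ell(x_i,y_j))/\epsilon},\qquad \chi(y)=-\epsilon\log\Big(n\sum_ie^{(\alpha_i-\ell(x_i,y))/\epsilon}\Big).
\]
The same formula with $\by'$ in place of $\by$ defines a probability matrix. The divergence $\mathrm{KL}$ of any coupling from this matrix is nonnegative, which is (i). Next, $\phi-\epsilon\log(nM)\le\chi\le\phi$. For each $i$, some $j$ has $\gamma_{ij}\ge m_i/n\ge M^{-3}$, so
\[
\alpha_i\le\psi(x_i)\le\ell(x_i,y_j)-\chi(y_j)=\alpha_i-\epsilon\log\gamma_{ij}\le\alpha_i+\eta .
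\]
Finally, $D(x_i,y_j)\le-\epsilon\log\gamma_{ij}$ for all $i,j$, so $\int D\,d\gamma\le\epsilon\log(nM)\le\eta$.
\end{proof}

The next lemma compares the potentials at sample points with their values elsewhere. Its proof uses the parametrization of monotone sets due to Minty (1962).

\begin{lemma}\label{l:pot}
Let $P$ have density at most $1/a$ on $\Omega$, and let $P'$ be any probability measure on $\Omega$. Then, with $\rho=\rho(\by)$,
\[
\Big|\int\phi\,d(P'-P)\Big|+\Big|\int\psi\,d(P'-P)\Big|\lesssim\rho^2+W_2^2(P,P'),\qquad\Big|\int(\phi+\psi)\,dP\Big|\lesssim\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C=\{D=0\}$. By (ii), both projections of $\mathcal C$ equal $\Omega$. For a pair $(x,y)$, write $z=(x+y)/2$ and $v=y-x$. For two pairs, write $T(x)-T(x')=\bar A(x-x')$, where $\bar A$ is the average of $A$ over the segment $[x',x]$. Since $D(x,y')$ and $D(x',y)$ are nonnegative,
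\[
D(x,y)+D(x',y')\ge-(x-x')\cdot\bar A(y-y')\ge\tfrac a4|v-v'|^2-\tfrac1a|z-z'|^2 .
\]
So for $(x',y')\in\mathcal C$ we have $|v'|\le|v|+\frac2a|z-z'|+2\sqrt{D(x,y)/a}$. Define
\[
G(w)=\sup_{(x',y')\in\mathcal C}\big(|v'|-\tfrac2a|z'-w|\big)_+ .
\]
Then $G(w)\le|v|+\frac2a|z-w|+2\sqrt{D(x,y)/a}$ for all $x,y,w\in\Omega$. Draw $(x,y)$ from $\gamma$, and draw $w\sim\nu$ optimally coupled with $y$. By \eqref{eq:disp}, (iii) and $q\ge a$, we obtain $\int_\Omega G^2\lesssim\rho^2$.

Now let $(x,y)\in\mathcal C$ with $v\ne0$. Then $G\ge|v|/2$ on $B(z,a|v|/4)$, and this ball meets $\Omega$ in volume $\gtrsim|v|^d$. If $\min(|w-x|,|w-y|)\le|v|$, the ball lies in $B(w,2|v|)$. Let $H$ be a large constant multiple of the Hardy--Littlewood maximal function of $G\mathbf 1_\Omega$. We have shown that
\begin{equation}\label{eq:H}
|x-y|\le H(w)+\min(|w-x|,|w-y|)\qquad\text{for all }(x,y)\in\mathcal C,\ w\in\Omega .
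\end{equation}
The $L^2$ maximal inequality gives $\int H^2\lesssim\rho^2$.

Given $y,w\in\Omega$, choose $(x,y)$ and $(x',w)$ in $\mathcal C$. Then
\[
\ell(x',w)-\ell(x',y)\le\phi(w)-\phi(y)\le\ell(x,w)-\ell(x,y).
\]
Both partial gradients of $\ell$ at $(x,y)$ have norm at most $|x-y|/a$. With \eqref{eq:H}, this gives $|\phi(y)-\phi(w)|\lesssim H(w)^2+|y-w|^2$. The same argument applies to $\psi$. Integrating against an optimal coupling of $w\sim P$ and $y\sim P'$ proves the first claim.

For the second, $\phi(w)+\psi(w)\le\ell(w,w)=0$. Also $\phi(w)+\psi(x')=\ell(x',w)\ge0$ and $|x'-w|\le H(w)$. Hence $\phi(w)+\psi(w)\ge\psi(w)-\psi(x')\gtrsim-H(w)^2$.
\end{proof}

\section{LINEARIZATION BETWEEN TWO DISCRETE MEASURES}

The following lemma is proved by a coordinate-by-coordinate replacement, as in the Efron--Stein inequality. The pair $(U,V)$ need not be exchangeable.

\begin{lemma}\label{l:tensor}
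Let $U$ and $V$ both have law $\nu'$, which is absolutely continuous on $\Omega$. Suppose that for all Lipschitz $h_1,h_2$,
\begin{equation}\label{eq:sector}
\big|\E[h_1(V)(h_2(V)-h_2(U))]\big|\le\kappa\,\|\nabla h_1\|_{L^2(\nu')}\|\nabla h_2\|_{L^2(\nu')} .
\end{equation}
Let $(U_j,V_j)_{j\le n}$ be independent copies of $(U,V)$. Then every Lipschitz $F:\Omega^n\to\R$ satisfies
\[
\E\big(F(\bU)-F(\bV)\big)^2\le2\kappa\sum_j\E|\nabla_jF(\bV)|^2 .
\]
\end{lemma}

\begin{proof}
Put $\bV^j=(U_1,\dots,U_j,V_{j+1},\dots,V_n)$. Each $\bV^j$ has the law of $\bV$. So the left side equals
\[
2\,\E[F(\bV)(F(\bV)-F(\bU))]=2\sum_j\E\big[F(\bV)\big(F(\bV^{j-1})-F(\bV^j)\big)\big].
\]
In term $j$, condition on all pairs except the $j$th and apply \eqref{eq:sector}. By the Cauchy--Schwarz inequality, the term is at most $\kappa(\E|\nabla_jF(\bV)|^2)^{1/2}(\E|\nabla_jF(\bV^j)|^2)^{1/2}=\kappa\,\E|\nabla_jF(\bV)|^2$.
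\end{proof}

Let $g=\pm(p_c-q)$. Let $u$ be the mean-zero solution of $-\dv(q\xi)=g$, where $\xi=A^{-1}\nabla u$ is tangent to $\partial\Omega$. The coefficient $qA^{-1}$ is uniformly elliptic and bounded in $C^2$, and $g$ has integral zero and is bounded in $C^1$. The Schauder theory for oblique derivative problems (Gilbarg and Trudinger, 2001, Section 6.7) therefore gives $u\in C^2(\Omega)$ with $\|u\|_{C^2}\lesssim1$. In particular, $\|\xi\|_{C^1}\lesssim1$.

\begin{lemma}\label{l:lin}
Let $\bY\sim\nu^{\otimes n}$ and $\bar\rho^2=W_2^2(\mu,\nu)+n^{-2/\bd}+\eta$. There is a random variable $\Xi\ge0$ with $(\E\,\Xi^2)^{1/2}\lesssim(\bar\rho^2/n)^{1/3}$ such that the potential $\phi$ given by Lemma \ref{l:dual} at $\bY$ satisfies
\[
\Big|\int\phi\,g\,dx-\int u\,d(\nu_\bY-\mu)\Big|\lesssim\rho(\bY)^2+\Xi .
\]
\end{lemma}

\begin{proof}
Put $b=\max(1,\|g/q\|_\infty)$ and $t=t_0(\bar\rho^2/n)^{1/3}$. Since $\bar\rho\lesssim1$, we can fix the constant $t_0$ so small that $bt\le1/2$. For $0\le r\le t$, the density $q_r=q+rg$ then lies between $q/2$ and $3q/2$. Call its law $\nu_r$. We build two samples from $\nu_t^{\otimes n}$.

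\emph{Resampling.} Let $Q$ have density $q+g/b$. Independently for each $j$, let $U_j$ be a fresh draw from $Q$ with probability $bt$, and $U_j=Y_j$ otherwise. Then $U_j\sim\nu_t$. By Lemma \ref{l:dual}(i),
\[
\E[Z(\bU)\mid\bY]-Z(\bY)\ge bt\int\chi\,d(Q-\nu_\bY)=t\int\chi g\,dx+bt\int\chi\,d(\nu-\nu_\bY).
\]
Lemma \ref{l:dual}(iii) and Lemma \ref{l:pot} then give
\begin{equation}\label{eq:low}
\E[Z(\bU)\mid\bY]-Z(\bY)\ge t\int\phi g\,dx-O\big(t\rho(\bY)^2\big).
\end{equation}

\emph{Moving.} Following Moser (1965), let $S_r$ be the flow of the time-dependent field $q\xi/q_r$. This field is $C^1$ and tangent to $\partial\Omega$, and $\partial_rq_r+\dv(q\xi)=0$. So $S_r$ maps $\Omega$ to itself and $(S_r)_\#\nu=\nu_r$. Moreover, $S_t(y)=y+t\xi(y)+O(t^2)$. Put $V_j=S_t(Y_j)$. Using $T(y)-T(x)=A(y)(y-x)+O(|x-y|^2)$ and $A\xi=\nabla u$, we find
\[
\ell(x,S_t(y))-\ell(x,y)=t\,(T(y)-T(x))\cdot\xi(y)+O(t^2)=t\,(u(y)-u(x))+O(t|x-y|^2+t^2).
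\]
The matrix $\gamma$ that is optimal for $\bY$ is feasible for $\bV$, with the same entropy. By \eqref{eq:disp},
\begin{equation}\label{eq:up}
Z(\bV)-Z(\bY)\le t\int u\,d(\nu_\bY-\mu)+O\big(t\rho(\bY)^2+t^2\big).
\end{equation}
Combining \eqref{eq:low} and \eqref{eq:up},
\begin{equation}\label{eq:one}
\int\phi g\,dx-\int u\,d(\nu_\bY-\mu)\le O\big(\rho(\bY)^2+t\big)+t^{-1}\,\E[Z(\bU)-Z(\bV)\mid\bY].
\end{equation}

\emph{Comparing the two costs.} We check \eqref{eq:sector} for one coordinate $(Y,U,V)$, with $\nu'=\nu_t$ and $\kappa\lesssim t$. Since $U$ and $V$ have the same law, we may subtract constants and assume that $h_1$ and $h_2$ have integral zero over $\Omega$. As $V$ is a function of $Y$,
\[
\E[h_1(V)(h_2(V)-h_2(U))]=\E\big[h_1(V)\big(h_2(S_t(Y))-h_2(Y)\big)\big]+bt\,\E\Big[h_1(V)\Big(h_2(Y)-\int h_2\,dQ\Big)\Big].
\]
All the laws involved have bounded densities. Integrating along the flow gives
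\[
\big(\E|h_2(S_t(Y))-h_2(Y)|^2\big)^{1/2}\lesssim t\|\nabla h_2\|_{L^2(\Omega)},
\]
first for smooth $h_2$ and then by approximation. The Poincar\'e inequality bounds the $L^2$ norms of $h_1(V)$ and of $h_2(Y)-\int h_2\,dQ$ by the corresponding gradient norms. Since $q_t\asymp1$, this proves \eqref{eq:sector}.

The function $Z$ is a minimum, over a fixed set of matrices, of smooth functions of $\by$ with bounded gradients. So it is Lipschitz, and wherever it is differentiable, $\nabla_jZ(\by)=\sum_i\gamma_{ij}(T(y_j)-T(x_i))$ for an optimal $\gamma$. Since $\sum_i\gamma_{ij}=1/n$, the Cauchy--Schwarz inequality and \eqref{eq:disp} give $\sum_j|\nabla_jZ(\by)|^2\lesssim\rho(\by)^2/n$. By \eqref{eq:rates}, we have $\E\rho(\bV)^2\lesssim\bar\rho^2+t^2\lesssim\bar\rho^2$, where the last step uses $\bar\rho^2\ge n^{-2}$. Lemma \ref{l:tensor} now yields
\[
\E\big(Z(\bU)-Z(\bV)\big)^2\lesssim t\bar\rho^2/n\asymp t^4 .
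\]
Thus the last term in \eqref{eq:one} has $L^2$ norm $O(t)$, and it does not depend on the choice of $\phi$. Applying the same argument to $-g$ gives the reverse inequality.
\end{proof}

\section{PROOFS OF PROPOSITIONS \ref{p:main} AND \ref{p:clt}}

We may assume $n\ge C$ and $\eta=3\epsilon\log M\le1$, since Proposition \ref{p:main} is trivial otherwise. Let $\hat Q_{k,c}=(T_k^{-1})_\#\hat P_{k,c}$, which is the empirical measure of $n_{k,c}$ draws from $P_c$. Put $\hat Q_k^\pi=\sum_c\pi_c\hat Q_{k,c}$ and
\[
\delta_k^2=\sum_cW_2^2(\hat Q_{k,c},P_c),\qquad e_n=W_2(\hat P_T,P_T),\qquad\tau=\sum_k\lambda_k\delta_k^2+n^{-2/\bd}+\beta+\eta,
\]
\[
\zeta=\sum_k\lambda_k\int u_k\,d\big(\hat Q_k^{\pi^T}-\hat P_T\big)\in\R^C .
\]
We write $\E'$ and $\mathbb P'$ for expectation and probability given the source samples.

The form $\Gamma$ is uniformly positive on $E$. To see this, take $v\in E$, $g=\sum_cv_cp_c$ and $u=\sum_cv_cu_{k,c}$. Testing \eqref{eq:pde} with $g$ and using (A2),
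\[
a^2|v|^2\le\int g^2\,dx=\int\nabla g\cdot A_k^{-1}\nabla u\,dP_T\lesssim|v|\Big(\int\nabla u\cdot A_k^{-1}\nabla u\,dP_T\Big)^{1/2}.
\]
Hence $\|v\|:=(v\cdot\Gamma v)^{1/2}\asymp|v|$ on $E$.

\paragraph{Step 1: the correction removes the deformations.}
Put $b_c=\sum_k\lambda_k\int\Psi_k\,d\hat Q_{k,c}$. By \eqref{eq:breg}, the objective in \eqref{eq:est} equals, up to a term independent of $\pi$,
\[
\hat J(\pi)=\sum_k\lambda_kL_{k,\epsilon}(\hat Q_k^\pi,\hat P_T)+\pi\cdot(b-\hat V).
\]
Likewise,
\[
\hat V_c-b_c=\min_\mu\Big\{\sum_k\lambda_kL_{k,\epsilon}(\hat Q_{k,c},\mu)+\int\sum_k\lambda_k\Phi_k\,d\mu\Big\}\ge-\eta-\beta .
\]
For an upper bound, reweight an optimal coupling of $x\sim P_T$ and $y\sim\hat P_T$ by $p_c(x)/q(x)\le a^{-2}$. This couples $P_c$ with a measure $\mu$ on the target sample, and shows $W_2^2(P_c,\mu)\le a^{-2}e_n^2$. Therefore
\begin{equation}\label{eq:V}
|\hat V-b|\lesssim\tau+e_n^2 .
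\end{equation}
This is the only property of $\hat V$ used below. Under pure target shift $b=0$, so it also holds for $\hat V=0$.

\paragraph{Step 2: the subgradient.}
Fix $\pi\in\Delta_C$ with all $\pi_c\ge1/n$. For each $k$, apply Sections B and C with $f=f_k$ and $\mu=\hat Q_k^\pi$, whose masses are at least $M^{-2}$. Convexity of $W_2^2$ and \eqref{eq:rates} give $W_2^2(\mu,P_T)\lesssim\delta_k^2+|\pi-\pi^T|^2$. Let $\bar\alpha_{k,c}$ be the average of the $\alpha_i$ over class $c$. By Lemma \ref{l:dual}(i), the vector $\mathcal G(\pi)=\sum_k\lambda_k\bar\alpha_k+b-\hat V$ is a subgradient of $\hat J$ at $\pi$. Since $\hat\pi$ is a minimizer,
\begin{equation}\label{eq:vi}
\mathcal G(\pi)\cdot(\hat\pi-\pi)\le0 .
\end{equation}
Write $\approx$ for equality up to $O(\delta_k^2+|\pi-\pi^T|^2+e_n^2+\eta)$. Lemmas \ref{l:dual}(iii), \ref{l:pot} and \ref{l:lin} give
\[
\bar\alpha_{k,c}\approx\int\psi\,d\hat Q_{k,c}\approx\int\psi\,dP_c\approx-\int\phi\,dP_c\approx-\int\phi\,dP_T+\int u_{k,c}\,d(\hat Q_k^\pi-\hat P_T)+O(\Xi_{k,c}).
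\]
The term $\int\phi\,dP_T$ does not depend on $c$. Since $u_{k,c}$ is Lipschitz,
\[
\int u_{k,c}\,d(\hat Q_k^\pi-\hat Q_k^{\pi^T})=\int u_{k,c}\,d(P^\pi-P_T)+O(|\pi-\pi^T|\,\delta_k).
\]
By \eqref{eq:pde}, $\sum_k\lambda_k\int u_{k,c}\,d(P^\pi-P_T)=(\Gamma(\pi-\pi^T))_c$. Now average over $k$, and use \eqref{eq:V}, \eqref{eq:rates} and the concavity of the cube root. Up to a multiple of $(1,\dots,1)$, we obtain
\begin{equation}\label{eq:grad}
\mathcal G(\pi)=\Gamma(\pi-\pi^T)+\zeta+R(\pi),\qquad|R(\pi)|\lesssim|\pi-\pi^T|^2+\Xi(\pi),
\end{equation}
where the random variable $\Xi(\pi)\ge0$ satisfies
\begin{equation}\label{eq:Xi}
\big(\E'\,\Xi(\pi)^2\big)^{1/2}\lesssim\tau+(\tau/n)^{1/3}+\big(|\pi-\pi^T|^2/n\big)^{1/3}.
\end{equation}

\paragraph{Step 3: locating the minimizer.}
Let $\pi^0\in\Delta_C$ and $r>0$, and suppose $\|\hat\pi-\pi^0\|>r$. Put $e=(\hat\pi-\pi^0)/\|\hat\pi-\pi^0\|$. Let $\pi$ be any point as in Step 2 that lies within $r/20$ of $\pi^0+\frac r2e\in\Delta_C$ in the norm $\|\cdot\|$. Then $\pi-\pi^0=\frac r2(e+w)$ and $\hat\pi-\pi=\theta(e+w')$, with $\theta>0$ and $\|w\|,\|w'\|\le1/10$. Hence
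\[
(\pi-\pi^0)\cdot\Gamma(\hat\pi-\pi)\ge\tfrac r3\|\hat\pi-\pi\|>0 .
\]
Together with \eqref{eq:vi} and \eqref{eq:grad}, this forces
\begin{equation}\label{eq:loc}
\big|\Pi_E\big(\Gamma(\pi^0-\pi^T)+\zeta+R(\pi)\big)\big|\gtrsim r .
\end{equation}

\paragraph{Step 4: proof of Proposition \ref{p:main}.}
Put $\Lambda=\tau+n^{-1/2}+|\E'\zeta|$. Then $\E'|\zeta|^2\lesssim\Lambda^2$ and $(\tau/n)^{1/3}\le\tau+n^{-1/2}\le\Lambda$. Take $\pi^0=\pi^T$ and $r\in[r_1\Lambda,r_0]$, for a large constant $r_1$ and a small constant $r_0$. If this interval is empty, then $|\hat\pi-\pi^T|\lesssim1\lesssim\Lambda$.

The set $\{\pi\in\Delta_C:\|\pi-\pi^T\|\le r\}$ has an $r/40$-net with $O(1)$ points. Replace each net point $\pi$ by $(1-C/n)\pi+(1/n,\dots,1/n)$, which moves it by $O(1/n)\le r/40$. On the event $\|\hat\pi-\pi^T\|>r$, inequality \eqref{eq:loc} holds at one of these points. For $r_0$ small enough, the term $|\pi-\pi^T|^2\lesssim r^2$ in \eqref{eq:grad} can be absorbed, so $|\zeta|+\Xi(\pi)\gtrsim r$ at that point. Markov's inequality and \eqref{eq:Xi} give
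\[
\mathbb P'\big(\|\hat\pi-\pi^T\|>r\big)\lesssim\Lambda^2/r^2+(nr)^{-2/3}.
\]
Integrate over $r$, using the bound at $r_0$ for $r>r_0$. This gives $\E'|\hat\pi-\pi^T|\lesssim\Lambda+n^{-2/3}\lesssim\Lambda$.

Finally, $\E\delta_k^2\lesssim n_k^{-2/\bd}$ by \eqref{eq:rates}. The vector $\E'\zeta$ is a sum of independent centered terms, so $\E|\E'\zeta|^2\lesssim\sum_k\lambda_k^2/n_k$. Taking the expectation of $\Lambda$ completes the proof.\qed

\paragraph{Step 5: proof of Proposition \ref{p:clt}.}
Here $\bd=3$, so $\E\tau=o(n^{-1/2})$. By \eqref{eq:grad} and \eqref{eq:Xi}, $R(\pi)=o_P(n^{-1/2})$ along any deterministic sequence with $|\pi-\pi^T|=O(n^{-1/2})$. The central limit theorem gives $\sqrt n\,\zeta\to\mathcal N(0,\Sigma)$.

Put $\pi^0=\pi^T-\Gamma^-\zeta$, so that $\Pi_E(\Gamma(\pi^0-\pi^T)+\zeta)=0$. Fix $B,\vartheta>0$ and let $r=\vartheta n^{-1/2}$. Take a deterministic $r/20$-net of the ball of radius $(B+\vartheta)n^{-1/2}$ about $\pi^T$ in $\pi^T+E$, with a number of points bounded in $n$. For large $n$, all points of this ball have coordinates at least $1/n$. If $\|\pi^0-\pi^T\|\le Bn^{-1/2}$ and $\|\hat\pi-\pi^0\|>r$, then \eqref{eq:loc} gives $|R(\pi)|\gtrsim r$ at some net point. The probability of this tends to zero. Letting $B\to\infty$ shows that $\hat\pi=\pi^T-\Gamma^-\zeta+o_P(n^{-1/2})$.\qed

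\section{PROOF OF PROPOSITION \ref{p:mm}}

\paragraph{Upper bound.}
Apply Proposition \ref{p:main} given the $f_k$. The Sobolev embedding and independence give
\[
\E\beta\lesssim\E\Big\|\frac1K\sum_k\big(f_k-\tfrac12|\cdot|^2\big)\Big\|_{H^s}\le\frac{\sigma}{\sqrt K}.
\]

\paragraph{Lower bound.}
We use Le Cam's two-point bound. If the data laws of two models are at total variation distance at most $1/2$, then every estimator has error at least a quarter of the gap between their proportions in one of the two models. We give one such pair for each term of $r_*$.

Let $p_0$ be the uniform density on $\Omega$. Let $\xi\neq0$ be a smooth vector field that is radial about an interior point and supported in an annulus inside $\Omega$. Scale it to be small in $C^{s+4}$. For $|\theta|\le1$, the map $R_\theta=\id+\theta\xi$ is then a radial diffeomorphism of $\Omega$. Define $g_t$ by $(R_t)_\#p_0=p_0+tg_t$. As $t\to0$, $g_t$ converges in $C^2$ to $g_0=-p_0\dv\xi$. This limit is nonzero, because $\xi$ is a nonzero gradient with compact support. Below, $t_1>0$ is a small constant. All the models used satisfy (A1)--(A3) when $a$ is small enough.

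\emph{The term $n^{-1/2}$.} Take no deformations and classes $p_0\pm g_0$. Compare $\pi_1^T=\frac12$ with $\pi_1^T=\frac12+t$, where $t=t_1n^{-1/2}$. The source laws agree, and the Kullback--Leibler divergence between the data laws is $O(nt^2)$. Pinsker's inequality concludes.

\emph{The term $(Kn_S)^{-1/2}$.} Take no deformations and $t=t_1(Kn_S)^{-1/2}$. Compare the classes $p_0\pm g_0$ and $\pi_1^T=\frac12$ with the classes $p_0\pm g_0+tg_0$ and $\pi_1^T=\frac{1-t}2$. Both targets have density $p_0$, and the divergence is $O(Kn_St^2)$.

\emph{The term $\sigma K^{-1/2}$.} Let $\sigma>0$ and $t=t_1\sigma K^{-1/2}$. In both models, $\theta_1,\dots,\theta_K$ are i.i.d.\ with values $\pm\sigma$.
\begin{itemize}
\item In the first model, the classes are $p_0\pm g_t$ and $\pi_1^T=\frac{1+t}2$. The deformations are $T_k=R_{\theta_k}$, with $\E\theta_k=0$.
\item In the second model, the classes are $(R_t)_\#(p_0\pm g_t)$ and $\pi_1^T=\frac12$. The deformations are $T_k=R_{\theta_k}\circ R_t^{-1}$, with $\E\theta_k=t$.
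\end{itemize}
For small $t\ge0$, the field $\xi\circ R_t^{-1}$ is radial, so it equals $\nabla h_t$ for a function $h_t$ that is small in $C^{s+4}$. The potentials are $f_k=\frac12|\cdot|^2+\theta_kh_0$ in the first model and $f_k=\frac12|\cdot|^2+(\theta_k-t)h_t$ in the second. Both models therefore belong to $\mathcal M_\sigma$.

Both targets equal $(R_t)_\#p_0$. In both models, given $\theta_k$, the classes of source $k$ are $(R_{\theta_k})_\#(p_0\pm g_t)$. So the data laws are no farther apart than the two laws of $(\theta_k)_{k\le K}$. The $\chi^2$ divergence between these is $(1+t^2/\sigma^2)^K-1\le e^{t_1^2}-1$, which is small. The proportions differ by $t/2$ in the first coordinate, and the bound follows.\qed

\medskip
Finally, set all $\theta_k=0$ in the last pair, with any small $t$. The two models then generate identical data and both have $\beta\lesssim t$, while their proportions differ by $t/2$. Hence no estimator avoids the term $\beta$ in Proposition \ref{p:main}.

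\end{document}
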